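# Sweeping into the Trap: A Short Proof of the Loss-of-Plasticity Manifold Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Joudaki et al. (2026) explain loss of plasticity (LoP) by showing that frozen units and cloned units confine gradient descent to affine subspaces of the parameter space. Their proof sorts the network block by block, then compares pairs of clones in one induction for the forward pass and another for the backward pass. We replace the sorting and both inductions by a three-sentence lemma: the fixed point of a triangular map lies in every nonempty set that the map preserves. Activations and errors are such fixed points, and the cloning conditions make both maps preserve the block-constant vectors. The proof works on any computational DAG and identifies a wiring condition that the original argument uses implicitly. We also derive the rank-gain theorem of the same paper from Jensen's inequality, with the optimal constant.

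## 1 Introduction

A network trained on a long sequence of tasks can gradually lose the ability to learn (Dohare et al., 2024). Two signs of this decline are units that stop responding and units that duplicate one another. The central theorem of Joudaki et al. (2026, Theorem 2.1) says that gradient descent repairs neither defect. Its substantial part concerns duplicates, which need not have equal weights. It is enough that the weights between any two blocks of units have equal row sums and equal column sums.

Why should conditions on sums survive a nonlinear forward and backward pass? The original proof follows the computation one node at a time. That schedule evaluates one clone before another, so the proof must arrange the blocks consecutively and track which pairs are already known to agree.

We change the schedule. Start from the zero vector and update all nodes simultaneously, over and over. Clones agree at the start, and each sweep keeps them in agreement. Since the graph is acyclic, finitely many sweeps produce the true values. The first fact uses only the partition and the second uses only the graph, so the two structures never have to be aligned.

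**Summary of Contributions.**

- **A Short Proof of the LoP Manifold Theorem (Sec. 2).** One lemma gives both forward and backward cloning. We also obtain the finer conclusions of the original appendix (Theorem A.1 there). The complete proof is Appx. A.1.
- **The Exact Role of the Wiring (Sec. 2).** We give a necessary and sufficient condition for the gradient to be tangent to the cloning manifold. It always holds for fully connected layers, but can fail on a sparse graph.
- **Rank Gain with the Optimal Constant (Sec. 3).** A one-line inequality improves the constant of the rank-gain theorem from $(1-\alpha)/(1+\alpha)$ to $1-\alpha$, where $\alpha$ is the slope at zero of the activation's correlation kernel.

### 1.1 Background and Related Work

**Clones with identical weights.** Duplicated units were studied by Fukumizu and Amari (2000) and used to widen networks by Chen et al. (2016). When clones have identical weights, invariance follows quickly from permutation symmetry of the loss (Şimşek et al., 2021; Chen et al., 2023). That argument does not reach the present theorem. Two blocks joined by a $3\times3$ magic square have equal row and column sums, yet no nontrivial permutation within the blocks fixes the nine distinct weights. Ma et al. (2026a) show, by induction over layers and training steps, that a widened network follows its base network. They too assume block-constant weights.

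**Clones with equal sums.** The only earlier proof of the full theorem that we know is that of Joudaki et al. (2026, Appx. A.3). Ma et al. (2026b) characterize forward cloning in MLPs by one of the two sum conditions. They also show that both conditions together make a bidirectional message-passing metanetwork invariant under widening. This is close in spirit to our sweeps, though it concerns a different computation.

**Equitable partitions and synchrony.** Reading equal block sums as invariance of the block-constant vectors is classical (Godsil and Royle, 2001, Ch. 9). So is the principle that simultaneous updates keep such nodes synchronized (Boldi and Vigna, 2002; Stewart et al., 2003; Aguiar and Dias, 2018). Velarde et al. (2024) and Boldi et al. (2026) apply it to neural networks.

**Networks as triangular systems.** Naumov (2017) writes forward and backward propagation as triangular systems. Song et al. (2021, Proposition 1) observe that Jacobi iteration solves such a system exactly from any starting point, and use this for parallel evaluation. Our lemma is their observation with the starting point chosen in an invariant set. The ingredients are therefore known, and our contribution is the proof obtained by combining them.

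## 2 LoP Manifolds: Invariance from Parallel Sweeps

Let $G=(V,E)$ be a finite DAG with $0/1$ adjacency matrix $A$. We identify the parameters $\theta\in\mathbb R^E$ with the $V\times V$ matrix $W$ that equals $\theta_{uv}$ on $E$ and zero elsewhere. Each node has an activation $f_v:\mathbb R\to\mathbb R$ with derivative $f_v'$. At a kink, $f_v'$ is the value that back-propagation uses. We write $f$ and $f'$ for the coordinatewise maps on $\mathbb R^V$, and $\odot$ for the coordinatewise product.

Input nodes have no incoming edges and carry the identity activation. Biases are weights from a constant input. For one example, let $x\in\mathbb R^V$ be the input and let $c\in\mathbb R^V$ be the gradient of the loss with respect to the outputs, both padded with zeros. The pre-activations $z$, activations $h$ and errors $\delta$ are given by the usual recursions

$$z=x+W^{\top}h,\qquad h=f(z),\qquad \delta=c+W\big(f'(z)\odot\delta\big),\tag{1}$$

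and the gradient is

$$\frac{\partial\mathcal L}{\partial\theta_{uv}}=h_u\,f_v'(z_v)\,\delta_v,\qquad (u,v)\in E.\tag{2}$$

A mini-batch gradient is a sum or average of such terms.

**Definition 2.1 (Cloning manifold).** Fix a partition $S_1,\dots,S_k$ of $V$. As in Joudaki et al. (2026, Appx. A.3), the nodes of a block share $f_v$ and $f_v'$, and each input or output node is a block by itself.

- $\mathcal M_C\subseteq\mathbb R^E$ is the linear subspace on which every submatrix $W[S_i,S_j]$ has equal row sums and equal column sums.
- $\mathcal M_{BC}\subseteq\mathbb R^E$ is the linear subspace of vectors that are constant on each edge set $E\cap(S_i\times S_j)$.
- A pair $(S_i,S_j)$ is *regular* if $A[S_i,S_j]$ has equal row sums and equal column sums.

Fully connected pairs, unconnected pairs and one-to-one skip connections are all regular.

**Theorem 2.1 (LoP manifolds; Joudaki et al., 2026).**

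1. **Frozen units.** Let $F\subseteq V$, and suppose that $f_v'(z_v)=0$ for all $v\in F$ on every example encountered in training. Then every mini-batch gradient vanishes on the edges entering $F$. It is therefore tangent to the affine subspace $\mathcal M_F$ obtained by fixing those weights, and GD/SGD started in $\mathcal M_F$ stays there.

2. **Cloned units.** Let $\theta\in\mathcal M_C$.

   (i) On every example, $z$ and $h$ are constant on each block. This needs only the column-sum conditions.

   (ii) On every example, $\delta$ is constant on each block.

   (iii) On every mini-batch, $\nabla\mathcal L(\theta)\in\mathcal M_{BC}$.

   (iv) $\nabla\mathcal L(\theta)$ is tangent to $\mathcal M_C$ if and only if it vanishes on the edges of every irregular pair. As long as this holds, and so forever if all pairs are regular, GD/SGD started at $\theta$ stays in $\mathcal M_C\cap(\theta+\mathcal M_{BC})$, for any batches and step sizes.

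**Proof idea.** *Frozen units.* Formula (2) has a zero factor. *Cloned units.* The sum conditions say that $W^\top$ and $W$ preserve the block-constant vectors, and every other operation in (1) does too. Iterating the equations from zero therefore never leaves that space. By acyclicity, the iteration reaches $h$ and $\delta$. Appx. A.1 gives the formal proof.

**Remark 2.1 (Wiring).** The original statement asserts tangency without mentioning regularity. Its proof uses the inclusion $\mathcal M_{BC}\subseteq\mathcal M_C$, which is equivalent to all pairs being regular. This is automatic when each connected pair of blocks carries a full weight matrix. On other graphs tangency can fail, as the five-node example in Appx. A.2 shows. Since (iv) is an equivalence, it proves the original assertion in every case where that assertion is true.

**Remark 2.2 (What the proof no longer needs).** The original proof excludes edges inside a block and takes a topological order in which every block is consecutive. A general DAG need not have such an order: consider blocks $\{a,a'\}$ and $\{b,b'\}$ with edges $a\to b$ and $b'\to a'$. We need neither assumption, and we use no base network or layer structure.

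**Remark 2.3 (Other optimizers).** Suppose all pairs are regular and $\theta_0\in\mathcal M_C$. Let
$$\theta_{t+1}=\rho_t\theta_t-\Phi_t(g_0,\dots,g_t),$$
where $g_s$ is the gradient at step $s$, $\rho_t$ is a scalar, and $\Phi_t$ applies the same scalar function on every edge. If $\theta_0,\dots,\theta_t\in\mathcal M_C$, then (iii) puts $\Phi_t(g_0,\dots,g_t)$ in $\mathcal M_{BC}\subseteq\mathcal M_C$, so $\theta_{t+1}\in\mathcal M_C$. Thus momentum and Adam, started from zero state, keep the units cloned, even with uniform decoupled weight decay. Ma et al. (2026a) treat these optimizers for block-constant weights.

## 3 Rank Gain from Convexity

A second theorem of Joudaki et al. (2026, Theorem 3.1) bounds the effective rank that a nonlinearity adds. It is independent of Theorem 2.1 and also has a short proof.

Let $\phi\in L^2(\mathcal N(0,1))$ have mean $0$ and variance $1$. For standard jointly Gaussian $X,Y$ with correlation $r$, put $K(r)=\mathbb E[\phi(X)\phi(Y)]$ and $\alpha=K'(0)$. For a correlation matrix $C$, let $K(C)$ be its entrywise image, and set

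$$\mathrm{er}_2(C)=\frac{(\operatorname{tr}C)^2}{\|C\|_F^2},\qquad \Psi(C)=\sum_{i\ne j}C_{ij}^2(1-C_{ij}^2).$$

**Theorem 3.1 (Sharp rank gain).** We have $0\le\alpha\le1$ and

$$\frac{\mathrm{er}_2(K(C))}{\mathrm{er}_2(C)}\;\ge\;1+(1-\alpha)\,\frac{\Psi(C)}{\|C\|_F^2}.$$

In particular, the ratio exceeds $1$ if $\phi$ is nonlinear and $\Psi(C)>0$. For each $\alpha$, the constant $1-\alpha$ is the best possible.

The original bound follows because $1-\alpha\ge(1-\alpha)/(1+\alpha)$. The proof is in Appx. A.3. It keeps the original Hermite expansion and replaces the polynomial estimates by Jensen's inequality.

## 4 Conclusion

The cloning theorem follows from two separate facts: equal sums make a parallel sweep preserve agreement within blocks, and acyclicity makes repeated sweeps exact. One lemma then serves for both passes. The pattern of edges between blocks matters only in the last step, where a block-constant gradient must itself have equal sums.

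Like the original theorem, our argument concerns exact clones. It does not say when nearby trajectories approach $\mathcal M_C$, or how large a perturbation must be to restore plasticity. Those questions depend on the dynamics normal to the manifold.

## A Theoretical Appendix

### A.1 LoP Manifolds: Formal Proof

Call $T:\mathbb R^n\to\mathbb R^n$ *triangular* if, in some order of the coordinates, each coordinate of $T(a)$ depends only on strictly earlier coordinates of $a$.

**Lemma A.1 (Sweeps).** A fixed point $a^*$ of a triangular map $T$ lies in every nonempty set $U$ with $T(U)\subseteq U$.

*Proof.* If $a$ agrees with $a^*$ in the first $m$ coordinates, where $0\le m<n$, then $T(a)$ agrees with $T(a^*)=a^*$ in the first $m+1$. Hence $T^n(a)=a^*$ for every $a$. Take $a\in U$. ∎

*Proof of Theorem 2.1.* Part 1 is immediate from (2).

For part 2, let $U\subseteq\mathbb R^V$ be the space of vectors that are constant on each block. It is closed under $\odot$, $f$ and $f'$. It contains $x$ and $c$, which are supported on singleton blocks. The indicators $\mathbf 1_{S_i}$ span $U$, and $(W^\top\mathbf 1_{S_i})_v=\sum_{u\in S_i}W_{uv}$. So equal column sums mean $W^\top U\subseteq U$, and likewise equal row sums mean $WU\subseteq U$.

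By (1), $h$ and $\delta$ are fixed points of the respective maps

$$a\mapsto f(x+W^\top a),\qquad d\mapsto c+W\big(f'(z)\odot d\big),$$

where $x$, $c$ and $z$ are held at their actual values. The first map is triangular in any topological order of $G$, and the second in the reverse order. The first preserves $U$, so Lemma A.1 gives $h\in U$, and hence $z=x+W^\top h\in U$. Then the second preserves $U$, so the lemma gives $\delta\in U$. This proves (i) and (ii), and (iii) follows from (2).

By (iii), the $(S_i,S_j)$ submatrix of the gradient is a scalar multiple of $A[S_i,S_j]$. It has equal row sums and equal column sums exactly when it is zero or the pair is regular. When this holds for all pairs, a gradient step adds a vector of the subspace $\mathcal M_C\cap\mathcal M_{BC}$. The new point is again in $\mathcal M_C$, so the argument repeats, which proves (iv). ∎

### A.2 Irregular Wiring: A Counterexample to Tangency

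Take inputs $p,q$, one hidden block $\{a,b\}$ and an output $o$, all with the identity activation. Give the edges $p\to a$, $p\to b$, $a\to o$ and $b\to o$ weight $1$. Add the edge $q\to a$ with weight $0$.

This point lies in $\mathcal M_C$. Since there is no edge $q\to b$, every point of $\mathcal M_C$ has $\theta_{qa}=0$. For $x_p=x_q=1$ and $\mathcal L=h_o^2/2$, we get $h_o=2$ and $\partial\mathcal L/\partial\theta_{qa}=2$. So the gradient is not tangent to $\mathcal M_C$. After one step of size $\eta>0$, the same input gives $h_a=1-4\eta$ and $h_b=1-2\eta$, and the clones have separated.

### A.3 Rank Gain: Formal Proof

We use two standard facts (O'Donnell, 2014, §11.2). The normalized Hermite polynomials $H_0=1$, $H_1(t)=t$, $H_2,\dots$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. For standard jointly Gaussian $X,Y$ with correlation $r$, the expectation $\mathbb E[H_j(X)H_k(Y)]$ equals $r^k$ if $j=k$ and $0$ otherwise.

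*Proof of Theorem 3.1.* Write $\phi=\sum_{k\ge1}a_kH_k$, so that $\sum_k a_k^2=1$ and $K(r)=\sum_k a_k^2r^k$. Then $\alpha=a_1^2\in[0,1]$, and $\alpha=1$ only if $\phi$ is almost everywhere linear. For $|r|\le1$, Jensen's inequality gives

$$K(r)^2\le\sum_{k\ge1}a_k^2r^{2k}\le\alpha r^2+(1-\alpha)r^4=r^2-(1-\alpha)\,r^2(1-r^2).$$

Summing over the entries of $C$ gives $\|K(C)\|_F^2\le\|C\|_F^2-(1-\alpha)\Psi(C)$. Since $K(1)=1$, the two matrices have the same trace, so

$$\frac{\mathrm{er}_2(K(C))}{\mathrm{er}_2(C)}=\frac{\|C\|_F^2}{\|K(C)\|_F^2}\ge1+\frac{(1-\alpha)\Psi(C)}{\|K(C)\|_F^2}\ge1+\frac{(1-\alpha)\Psi(C)}{\|C\|_F^2}.$$

For optimality, take $\phi=\sqrt\alpha\,H_1+\sqrt{1-\alpha}\,H_2$, so that $K(r)=\alpha r+(1-\alpha)r^2$. Let $C$ be the $2\times2$ correlation matrix with off-diagonal entry $r\in(0,1)$. Then

$$\frac{\mathrm{er}_2(K(C))/\mathrm{er}_2(C)-1}{\Psi(C)/\|C\|_F^2}=(1-\alpha)\,\frac{r+K(r)}{r(1+r)}\cdot\frac{1+r^2}{1+K(r)^2},$$

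which tends to $1-\alpha$ as $r\uparrow1$. ∎
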